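\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Attracting and isolated saddles in the critical locus of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooper identified a locus $C$ of degenerate critical points, the core locus, in the loss function of every deep network with a smooth increasing activation vanishing at the origin. Whether gradient flow avoids $C$ almost surely was left open. We show that no such theorem holds under these hypotheses. For every architecture of depth $\ell\geq4$ with at least two output weights, any smooth strictly increasing activation vanishing at $0$ can be changed on an arbitrarily small interval so that, on an explicit data set, gradient flow and gradient descent converge from an open set of initializations to a saddle in $C$. All weights and biases after the first layer tend to zero. We also answer Cooper's question on isolated saddles: arbitrarily wide $\tanh$ networks can have them exactly when there is one hidden layer and the output dimension exceeds the input dimension by one. Our isolated saddles are nondegenerate, so width alone does not force the Hessian to have a zero eigenvalue.
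\end{abstract}

\maketitle

\section{Introduction}

Some critical points of the loss function $L$ of a neural network are present whatever the data. If enough weight matrices and biases vanish, the network computes a constant and no gradient reaches its hidden layers. Cooper \cite{cooper} organized such points into the star locus $S$ and the smaller core locus $C$. On $C$ the output matrix and at least two other weight matrices vanish, and the Hessian has no negative eigenvalue. The usual theorems on avoiding saddles therefore say nothing about $C$.

Two questions are left open in \cite{cooper}. The first is whether $C$ can attract a set of initializations of positive measure. The second is whether a network much wider than its training set can have an isolated saddle. A negative answer to either would strengthen the results of that paper. We show that both answers are positive.

\subsection{Previous results}

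Gradient descent almost surely avoids saddles with a negative Hessian eigenvalue \cite{lee}, and a perturbed version leaves them quickly \cite{jin}. Achour, Hryniewicz and Westdickenberg \cite{ahw} extended avoidance for gradient flow to a class of degenerate saddles of finite order. Some degenerate saddles do attract open sets. The example in \cite{cooper} is $x^3+y^3$.

The evidence on the core locus points toward avoidance. For the identity activation, the balancing law of Du, Hu and Lee \cite{dhl}, with biases included, says that
\[
|M_\ell|^2-|M_k|^2-|b_k|^2-\dots-|b_{\ell-1}|^2
\]
is constant along gradient flow. At each point of $S$ one of these quantities vanishes, so only a null set converges to $S$. Related laws generically keep ReLU networks away from singular configurations \cite{nurisso}. For smooth activations with $\sigma'(0)>0$, Rawal and DeWeese \cite{rawal} use an approximate balancing law to prove escape from small initializations, under conditions on the data and the initial alignment.

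In the other direction, activations with vanishing derivative create degenerate stationary points \cite{oleary}, and ReLU networks can drift toward non-strict saddles \cite{tinaz}. A neuron that dies, however, only stops its outgoing weights from moving. To reach $C$, the trajectory must bring several whole layers to zero together, including the output matrix, on which the network depends linearly. We know of no earlier example in which the core locus attracts a set of positive measure.

As for isolated critical points, splitting neurons produces positive-dimensional critical sets \cite{fukumizu, simsek}. Saddles with vanishing output weights are studied in \cite{zhang}, and the rank deficiency of the Hessian in \cite{singh}. In \cite{cooper} it is shown that very wide networks have no isolated non-global local minima, and it is stated that all their critical points are degenerate.

\subsection{Our contribution}

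Call an activation \emph{admissible} if it is smooth, strictly increasing, and vanishes at $0$. Admissible activations satisfy the standing assumptions of \cite{cooper}. Our main result is the following.

\medskip
\noindent
{\bf Theorem \ref{main}.}
For every architecture of depth $\ell\geq4$ with at least two output weights, there are an admissible activation and a data set for which an open set of initializations converges to saddle points in the core locus. This holds for gradient flow and for gradient descent with any constant step size $\eta\leq1/(2n)$, where $n$ is the number of data points.
\medskip

The inputs are equally spaced and the labels are Thue--Morse signs. The activation may be taken to agree with $\tanh$, or any other admissible function, outside an arbitrarily small neighborhood of $0$. It is not analytic.

\medskip
\noindent
{\bf Theorem \ref{wide}.}
Let $a$ and $b$ be the input and output dimensions. If all hidden widths exceed $nb$, then $L$ has no isolated critical point unless $\ell=2$ and $b=a+1$. In that remaining case, for $\sigma=\tanh$ and an open set of data, $L$ has a nondegenerate saddle at every width.
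\medskip

The second statement is also a counterexample to the bound on zero eigenvalues in \cite[Corollaries 5.16 and 5.18]{cooper}.

We borrow several ideas. Encoding information in a smooth monotone activation goes back to Maiorov and Pinkus \cite{maiorov}. Guiding a gradient trajectory along a valley of a flat function is familiar from examples of nonconvergence, as in \cite{absil}. Lemma \ref{independent} adapts the standard proof of the Kolchin--Ostrowski theorem \cite{kolchin}, and the use of singularities to recover the parameters of a network is in the spirit of Fefferman \cite{fefferman}.

\subsection{Outline of paper}

Section \ref{setting} fixes notation. Section \ref{deep} constructs the attracting core, Section \ref{verywide} treats isolated saddles, and Section \ref{discussion} describes the scope of the examples.

\section{Setting and notation}\label{setting}

We use the notation of \cite{cooper}. A network of depth $\ell$ has widths $m_0=a,m_1,\dots,m_\ell=b$ and parameters $p=(M_1,b_1,\dots,M_\ell,b_\ell)\in\R^d$. On the input $h_0=x$ it computes
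\[
z_k=M_kh_{k-1}+b_k,\qquad h_k=\sigma(z_k),\qquad f_p(x)=z_\ell.
\]
We call the entries of $z_k$ preactivations. For $n$ data points the loss is
\[
L(p)=\sum_\alpha|f_p(x_\alpha)-y_\alpha|^2.
\]
A saddle is a critical point that is neither a local minimum nor a local maximum.

The core locus $C$ consists of the points at which, for some $1\leq k<k'<\ell$,
\[
M_k=0,\qquad M_{k'}=0,\qquad M_\ell=0,\qquad b_k=0,\ \dots,\ b_{\ell-1}=0,
\]
and $b_\ell$ is the mean label. (The definition in \cite{cooper} has the sum of the labels. Both are zero for the data below.) A set of critical points is \emph{attracting} if gradient flow converges to points of it from a set of positive measure.

For $\nu\geq1$ we define a data set $\mathcal D_\nu$ of size $n=b2^\nu$. Split $\{0,\dots,n-1\}$ into consecutive blocks $I_1,\dots,I_b$ of length $2^\nu$. Let $\varepsilon_\alpha$ be $1$ or $-1$ according as the binary digit sum of $\alpha$ is even or odd, and put
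\[
x_\alpha=(\alpha/n)\,\mathbf e_1,\qquad y_\alpha=\varepsilon_\alpha\mathbf e_o\qquad(\alpha\in I_o).
\]
The polynomial $\sum_{\alpha<2^\nu}\varepsilon_\alpha w^\alpha=\prod_{q<\nu}(1-w^{2^q})$ vanishes to order $\nu$ at $w=1$. This gives Prouhet's identity \cite{allouche}:
\begin{equation}\label{prouhet}
\sum_{\alpha\in I_o}\varepsilon_\alpha Q(\alpha)=0\qquad\text{for every polynomial $Q$ of degree less than $\nu$.}
\end{equation}

\section{Deep neural networks}\label{deep}

\begin{theorem}\label{main}
Fix an architecture with $\ell\geq4$ and $b\,m_{\ell-1}\geq2$, and train it on $\mathcal D_\nu$, where $\nu$ is sufficiently large in terms of the architecture. Let $\sigma_0$ be admissible and let $\epsilon>0$. Then there are an admissible $\sigma$, equal to $\sigma_0$ outside $(-\epsilon,\epsilon)$, and a nonempty open set $\mathcal U\subset\R^d$ with the following property.

From every point of $\mathcal U$, gradient flow, and gradient descent with any constant step size $0<\eta\leq1/(2n)$, converge to a saddle point at which
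\[
M_k=0\quad\text{and}\quad b_k=0\qquad\text{for all }2\leq k\leq\ell.
\]
In particular the core locus is attracting. If $a=1$, all these trajectories have the same limit.
\end{theorem}

Only the first column of $M_1$ enters the loss, so we assume $a=1$ from now on. Write $A=M_\ell$. Its entries are $A_e$, where the index $e=(o,j)$ takes $N=b\,m_{\ell-1}\geq2$ values. The letter $i$ indexes the first hidden layer, and
\[
\theta=(M_2,b_2,\dots,M_{\ell-1},b_{\ell-1}).
\]

\subsection{Description}

We will arrange that the hidden parameters are confined to a thin valley around a curve $\Gamma(t)$, along which $\theta\to0$ as $t\to0$. On the floor of the valley the loss is approximately
\[
n+E(t)\sum_eA_eP_e(t),
\]
with $E$ and $P_e$ positive. Thus every $A_e$ decreases. The difficulty is to make $A$ and $t$ reach zero together without tuning the initial point.

For this we place infinitely many gates along the valley. Each gate is assigned one entry $A_e$, and blocks the motion of $t$ until that entry is a small fraction of the sum of all entries. The gate opens before the entry can reach zero, so $A$ stays positive. Each entry is assigned infinitely many gates, so $A$ tends to zero.

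The valley and the gates are written into the values of $\sigma$ seen by the first layer. The other layers see the fixed function $\exp(-1/z^2)$, whose flatness makes the part of $L$ that is quadratic in $A$ negligible.

\subsection{Scales and gates}

For $g\geq2$ let $t_g=2^{-2^g}$, so that $t_{g+1}=t_g^2$. The $g$-th \emph{gate} is $J_g=[t_g,2t_g]$. Fix a smooth nondecreasing function $\pi_0$ that equals $1$ on $[1,2]$ and is the identity outside $[1/2,3]$. For $s>0$ set $\pi(s)=t_g\pi_0(s/t_g)$ on each of the disjoint intervals $[t_g/2,3t_g]$, and $\pi(s)=s$ elsewhere. Then $\pi(s)\asymp s$. Define
\[
\chi(s)=\exp(-s^{-2}),\qquad\tau(s)=\exp(-\pi(s)^{-3}),\qquad\rho(s)=\chi(\tau(s)).
\]
As $s\to0^+$, each of $s,\chi,\tau,\rho$ is smaller than every power of the preceding one. Both $\tau$ and $\rho$ are nondecreasing, and they are constant on each gate.

Call a function of $s$ \emph{slow} if it and each of its derivatives is bounded near $0$ by a power of $1/s$, which may depend on the order of the derivative. The logarithms of $s,\chi,\tau$ are slow. We write $F=O^*(\tau^q)$ if $F$ and each of its derivatives is $O(\tau^q)$. Thus $\tau^q=O^*(\tau^{q-1})$, and slow functions are $O^*(\tau^{-1})$. Since $(\log\tau)'$ is slow and $(\log\rho)'=O(\tau^{-3})$,
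\begin{equation}\label{compare}
\tau(s)\sim\tau(t)\quad\text{and}\quad\rho(s)\sim\rho(t)\qquad\text{when }s-t=O(\tau(t)^5).
\end{equation}

\begin{lemma}\label{field}
The germs at $0^+$ of rational expressions in $s,\chi,\tau$ form an ordered field $\K$. For each nonzero $F\in\K$ there is $c$ such that $|F|\geq\tau^c$ near $0$ and $F=O^*(\tau^{-c})$.
\end{lemma}

\begin{proof}
The ratio of two distinct monomials in $s,\chi,\tau$ tends to $0$ or $\infty$. So a nonzero polynomial $F$ in these functions is asymptotic to one of its terms, and has constant sign near $0$. Each derivative of a monomial is that monomial times a slow function. Hence each derivative of $F$ is $O(|F|s^{-q})$ for some $q$. These properties pass to quotients.
\end{proof}

Let $e(g)$ run cyclically through the $N$ indices. Choose a smooth nondecreasing $\vartheta$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Choose a smooth $\beta\geq0$ supported in $(1,2)$ such that the minimum of $\beta'(w)/w$ is $-4N$, attained at $w_*\in(1,2)$. Put
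\[
P_e(s)=s^2+\sum_{g:\,e(g)=e}\bigl(t_g\vartheta(s/t_g)+t_g^2\beta(s/t_g)\bigr).
\]
These functions are slow and satisfy $s^2\leq P_e=O(s)$. Outside the interiors of the gates, $P_e'\geq2s$. On $J_g$, using $\sum_{g'>g}t_{g'}=O(t_g^2)$, we have
\begin{equation}\label{gate}
\begin{aligned}
P_e&=O(t_g^2),&P_e'&=2s&&\text{if }e\neq e(g),\\
P_e&\geq t_g,&P_e'&\geq(2-4N)s&&\text{if }e=e(g).
\end{aligned}
\end{equation}
The last inequality is an equality at $s=w_*t_g$.

\subsection{The middle layers}

Regard the output of the first layer as a free variable $X\in\R^{m_1}$, and write $\partial_i=\partial/\partial X_i$. Let $\Phi_j(X;\theta)$ be the output of neuron $j$ of layer $\ell-1$ when layers $2,\dots,\ell-1$ use the activation $\chi$.

Fix matrices $M_k^0$, $2\leq k\leq\ell-1$, with positive entries and pairwise distinct rows. Define a curve $\theta=\gamma(s)$ by $M_k=\tau^4M_k^0$ and
\[
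b_2=s\one,\qquad b_k=s\one-\chi M_k\one\quad(2<k<\ell-1),\qquad b_{\ell-1}=\tau\one-\chi M_{\ell-1}\one.
\]
At $X=0$ the preactivations then equal $s$ in layers $2,\dots,\ell-2$ and $\tau$ in layer $\ell-1$. The curve extends smoothly through $s=0$, with $\gamma(0)=0$ and $\gamma'\neq0$.

\begin{lemma}\label{cauchy}
Let $X$ range over a bounded set, let $\theta-\gamma(s)=O(\tau^5)$, and let $s\to0^+$. Then the preactivations in layers $2,\dots,\ell-1$ are positive and tend to $0$, and for all multi-indices $\kappa,\mu$,
\[
\partial_X^\kappa\partial_\theta^\mu\Phi_j=O(\rho\,\tau^{|\kappa|-4|\mu|}).
\]
\end{lemma}

\begin{proof}
Allow complex values with $|X|\leq\tau^{-1}$ and $|\theta-\gamma(s)|\leq\tau^4$. Inductively, the preactivations in layers $2,\dots,\ell-2$ are $s+O(\tau^3)$, and the outputs of these layers have modulus at most $1$. In layer $\ell-1$ we get $z=\tau+O(\tau^4)$, so $z^{-2}=\tau^{-2}+O(\tau)$. Hence $\Phi_j$ is holomorphic and $O(\rho)$ on this domain. Now apply Cauchy's estimates.
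\end{proof}

For the rest of this subsection we evaluate everything at $\theta=\gamma(s)$, after taking any derivatives in $\theta$, and expand in Taylor series at $X=0$. Set $h_1=X$, and rescale the last hidden layer by setting $h_{\ell-1,j}=\Phi_j/\rho$. Since
\[
\chi(z)=\chi(z(0))\exp\bigl(z(0)^{-2}-z^{-2}\bigr),
\]
the entries of $z_k$ and $h_k$, for $2\leq k\leq \ell-1$, lie in $\K[[X]]$. In the fraction field of this ring put $F_0=\K$ and $F_k=F_{k-1}(h_k)$.

The identity $\chi'(z)=2z^{-3}\chi(z)$ gives three facts by induction. Each $F_k$ is closed under $\partial_i$. For $k\geq2$ we have $\partial_ih_{k,j}\in F_{k-1}h_{k,j}$. Finally, every derivative of $z_{k,j}$ in $X$ or $\theta$ is a polynomial of degree at most one in $h_{k-1}$ over $F_{k-2}$.

\begin{lemma}\label{independent}
For $1\leq k\leq\ell-1$ the entries of $h_k$ are algebraically independent over $F_{k-1}$. For $k\geq2$, we have $\partial_i(Rh_k^\mu)\neq0$ for every $i$, every nonzero $R\in F_{k-1}$ and every nonzero $\mu\in\mathbb Z^{m_k}$.
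\end{lemma}

\begin{proof}
The case $k=1$ is clear. Let $k\geq2$. By induction $F_{k-2}[h_{k-1}]$ is a polynomial ring, and $\partial_i$ preserves it. The $z_{k,j}$ are primes of degree one in this ring. No two are proportional, because they have coefficients in $\K$, the same nonzero value at $X=0$, and different linear parts. Also $\partial_iz_{k,j}\neq0$, since positivity of the weights makes its value at $X=0$ positive.

It follows that
\[
\frac{\partial_ih_k^\mu}{h_k^\mu}=\sum_j2\mu_j\frac{\partial_iz_{k,j}}{z_{k,j}^3}
\]
has a pole of order at least two along $z_{k,j}$ whenever $\mu_j\neq0$. Factoring $R$ into primes shows that $\partial_iR/R$ has only simple poles. This proves the second assertion.

If the first assertion fails, take a relation $\sum_\mu R_\mu h_k^\mu=0$ with $\mu\in\mathbb Z^{m_k}$ and with the fewest nonzero terms. Divide by one of the terms and apply $\partial_i$. That term disappears, and by the second assertion the others do not. This gives a shorter nontrivial relation, a contradiction.
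\end{proof}

\begin{lemma}\label{immersion}
Let a dot denote the derivative in a direction $\dot\theta$ with entries in $\K$. If $\dot z_{\ell-1}=0$, then $\dot\theta=0$.
\end{lemma}

\begin{proof}
Suppose $\dot z_k=0$ with $k\geq3$. Then for each $j$,
\[
0=\dot b_{k,j}+\sum_l\Bigl(\dot M_{k,jl}+2M_{k,jl}\frac{\dot z_{k-1,l}}{z_{k-1,l}^3}\Bigr)h_{k-1,l}.
\]
By Lemma \ref{independent}, $\dot b_k=0$ and $\dot M_{k,jl}z_{k-1,l}^3=-2M_{k,jl}\dot z_{k-1,l}$. As a polynomial in $h_{k-2}$, the left side is zero or has degree three, while the right side has degree at most one. Hence $\dot M_k=0$ and $\dot z_{k-1}=0$. Descending, we reach $0=\dot z_2=\dot M_2X+\dot b_2$, which finishes the proof.
\end{proof}

Let $B_{i\kappa j}(\theta)$ be the coefficient of $X^\kappa$ in the Taylor series of $\partial_i\Phi_j(X;\theta)$. Small changes to the outputs of the first layer will add combinations of these functions to the loss. The next proposition shows that there are enough of them to build both the floor and the walls of a valley.

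\begin{proposition}\label{jets}
There are an integer $D_0$, elements $u_{i\kappa},v_{j\kappa}\in\K$ that vanish for $|\kappa|>D_0$, and positive semidefinite matrices $H_j$ over $\K$ with positive definite sum, such that the following hold at $\theta=\gamma(s)$ for small $s$.
\begin{enumerate}
\item $\sum_\kappa v_{j'\kappa}B_{1\kappa j}=\rho\,\delta_{jj'}$ for all $j,j'$.
\item For all $i,j$, the function $\theta\mapsto\sum_\kappa u_{i\kappa}(s)B_{i\kappa j}(\theta)$ has value $0$, gradient $0$ and Hessian $\rho H_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{independent}, the entries of the gradients $\nabla_\theta z_{\ell-1,j}$ are rational functions over $\K$ of the independent variables $h_1,\dots,h_{\ell-2}$. We may evaluate them by substituting real numbers for these variables, avoiding the zeros of a common denominator. A nonzero rational function is nonzero under some such substitution. So finitely many evaluations $\mathrm{ev}_q$ are jointly injective on the $\K$-span of these entries. Put
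\[
H_j=\sum_q(\mathrm{ev}_q\nabla_\theta z_{\ell-1,j})(\mathrm{ev}_q\nabla_\theta z_{\ell-1,j})^T.
\]
Each $H_j$ is positive semidefinite, and their sum is positive definite by Lemma \ref{immersion}.

Fix $j$, write $z=z_{\ell-1,j}$ and $\Phi=\Phi_j$, and let subscripts $\mu,\mu'$ denote derivatives in the coordinates of $\theta$. Let $\mathcal V_j\subset F_{\ell-2}h_{\ell-1,j}$ be the $\K$-span of $\Phi/\rho$, the $\Phi_\mu/\rho$ and the $\Phi_{\mu\mu'}/\rho$. We claim that
\begin{equation}\label{functional}
\Phi/\rho\mapsto0,\qquad\Phi_\mu/\rho\mapsto0,\qquad\Phi_{\mu\mu'}/\rho\mapsto(H_j)_{\mu\mu'}
\end{equation}
defines a linear functional on $\mathcal V_j$. Multiplication by $\rho z^6/\Phi$ turns the generators into
\[
z^6,\qquad2z^3z_\mu,\qquad(4-6z^2)z_\mu z_{\mu'}+2z^3z_{\mu\mu'}.
\]
Consider a linear relation among them in which the last group has coefficients $c_{\mu\mu'}$. Then $z^3$ divides $Z=\sum c_{\mu\mu'}z_\mu z_{\mu'}$ in $F_{\ell-3}[h_{\ell-2}]$. Since $Z$ has degree at most two, $Z=0$. Therefore $\sum c_{\mu\mu'}(H_j)_{\mu\mu'}=\sum_q\mathrm{ev}_qZ=0$, proving the claim.

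By Lemma \ref{independent}, the sum of the $\mathcal V_j$ is direct and each $\partial_i$ is injective on it. The sum is finite dimensional. Hence, for each $i$, every linear functional on it is a finite $\K$-linear combination of the maps that send $\Psi$ to a Taylor coefficient of $\partial_i\Psi$. The functional given by \eqref{functional} on every summand yields (2). For (1), take $i=1$ and any functional sending $\Phi_j/\rho$ to $\delta_{jj'}$.
\end{proof}

The germs $B_{i0j}(\gamma(s))/\rho$ are positive elements of $\K$, again because the weights are positive. Apply Lemma \ref{field} to them, to the $u_{i\kappa}$ and $v_{j\kappa}$, and to the determinant and entries of $\sum_jH_j$. We obtain an integer $c\geq14$ such that, for small $s$,
\begin{equation}\label{exponent}
u_{i\kappa},v_{j\kappa}=O^*(\tau^{-c}),\qquad\sum_jH_j\succeq\tau^cI,\qquad B_{i0j}(\gamma(s))\geq\rho\tau^c.
\end{equation}
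Set
\[
E=\tau^{40c}\rho,\qquad D=\max(D_0,40c+4),
\]
and assume $\nu\geq3(D+1)^{m_1}$. This bound depends only on the architecture.

\subsection{The activation function}

Choose distinct $\bar z_1,\dots,\bar z_{m_1}\in(0,\epsilon)$ and put
\[
Z_{\alpha i}=\bar z_i+\delta x_\alpha,\qquad X_{\alpha i}=\sigma_0(\bar z_i)+\delta x_\alpha^{3(D+1)^{i-1}},\qquad X_\alpha=(X_{\alpha i})_i.
\]
Fix $\delta>0$ so small that the $Z_{\alpha i}$ are distinct points of $(0,\epsilon)$, and that $Z_{\alpha i}\mapsto X_{\alpha i}$ is strictly increasing with values in $(0,\sigma_0(\epsilon))$.

Let $\mathcal P$ be the span of the monomials $x^qX^\kappa$ with $q\leq2$ and $|\kappa|\leq D$. It is invariant under translation of $X$, and the exponents $q+3\sum_i\kappa_i(D+1)^{i-1}$ are distinct and less than $\nu$. So the substitution $X_i=\sigma_0(\bar z_i)+\delta x^{3(D+1)^{i-1}}$ embeds $\mathcal P$ in the polynomials in $x$ of degree less than $\nu$. Such a polynomial is determined by its values on any one block of inputs.

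Put $r_\alpha=-2\varepsilon_\alpha$. By the above and \eqref{prouhet}, there are real numbers $\lambda_\alpha^{q\kappa}$ such that, for every $o$ and all monomials of $\mathcal P$,
\begin{equation}\label{stencil}
\sum_{\alpha\in I_o}r_\alpha x_\alpha^qX_\alpha^\kappa=0,\qquad
\sum_{\alpha\in I_o}\lambda_\alpha^{q'\kappa'}x_\alpha^qX_\alpha^\kappa=\delta_{qq'}\delta_{\kappa\kappa'}.
\end{equation}

Let $\psi$ solve $\psi''=2\tau^{25c}$ with $\psi(0)=\psi'(0)=0$. For $\alpha\in I_o$ define functions of $s$ by
\begin{align*}
\psi_{oi\kappa}&=\tau^{25c}u_{i\kappa}+\delta_{i1}\tau^{40c}\sum_{j'}P_{(o,j')}v_{j'\kappa},\\
\phi_{\alpha i}&=s\tau^{23c}+\frac1{r_\alpha}\Bigl(\sum_{|\kappa|\leq D}\lambda_\alpha^{0\kappa}\psi_{oi\kappa}+\lambda_\alpha^{2,0}\psi\Bigr).
\end{align*}
The expression in parentheses is $O^*(\tau^{24c-1})$, while $(s\tau^{23c})'\geq\tau^{23c}$. Therefore
\begin{equation}\label{phi}
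\phi_{\alpha i}=O^*(\tau^{22c}),\qquad\phi_{\alpha i}'>0\quad\text{for small }s>0.
\end{equation}
In particular $\phi_{\alpha i}$ is smooth up to $s=0$, where all its derivatives vanish.

For a small $s_0>0$ we prescribe $\sigma=\sigma_0$ outside $(-\epsilon,\epsilon)$, and
\[
\sigma(s)=\chi(s),\qquad\sigma(Z_{\alpha i}+s)=X_{\alpha i}+\phi_{\alpha i}(s)\qquad(0\leq s\leq s_0).
\]
These are finitely many disjoint closed intervals, and the prescribed values increase strictly from each interval to the next. Each piece has a smooth strictly increasing extension slightly past its endpoints. On each remaining gap, interpolate the derivative by a smooth nonnegative function that vanishes on no interval and has the required positive integral. This produces an admissible $\sigma$.

\subsection{The loss near the valley}

Write the weight and bias of neuron $i$ of the first layer as $\delta+\omega_i$ and $\bar z_i+s_i$. The hidden parameters are then $\xi=((s_i)_i,(\omega_i)_i,\theta)$. Define the smooth regular curve
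\[
\Gamma(t)=(t\one,0,\gamma(t)).
\]
Near $\Gamma(0)=0$ we use tubular coordinates $\xi=\Gamma(t)+\zeta$, with $\zeta\perp\Gamma'(t)$. The \emph{tube} is the set where $t>0$ is small and $|\zeta|\leq\tau(t)^{10c}$.

From now on $\tau,\rho,E,P_e$ are evaluated at $t$ unless another argument is shown. By \eqref{compare}, the values of $\tau$ and $\rho$ at $s_i$ and at $s_i+\omega_ix_\alpha$ are comparable to those at $t$. Implied constants may depend on all the choices made so far.

For $e=(o,j)$ define
\begin{align*}
V_e(\xi)&=\tau(s_1)^{40c}\sum_{j',\kappa}P_{(o,j')}(s_1)\,v_{j'\kappa}(s_1)\,B_{1\kappa j}(\theta),\\
W_e(\xi)&=\sum_i\tau(s_i)^{25c}\Bigl(\sum_\kappa u_{i\kappa}(s_i)B_{i\kappa j}(\theta)+\omega_i^2B_{i0j}(\theta)\Bigr).
\end{align*}

\begin{lemma}\label{valley}
In the tube, the derivatives of order at most three of $V_e$ are $O(E\tau^{-2c})$, and those of $W_e$ are $O(E\tau^{-17c})$. At $\Gamma(t)$ we have
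\[
V_e=EP_e,\qquad W_e=0,\qquad\nabla W_e=0,\qquad\nabla^2W_e\,\Gamma'=0.
\]
Moreover each $\nabla^2W_e$ is positive semidefinite there, and
\[
\sum_e\nabla^2W_e[\zeta,\zeta]\gtrsim E\tau^{-14c}|\zeta|^2\qquad\text{for }\zeta\perp\Gamma'(t).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{cauchy}, derivatives of $B_{i\kappa j}$ of order at most three are $O(\rho\tau^{-12})$. With \eqref{exponent} and $c\geq14$, this gives the upper bounds. Proposition \ref{jets} gives the values and the gradient. It also shows that the Hessian of $W_e$ at $\Gamma(t)$ is the quadratic form
\[
\tau^{25c}\sum_i\Bigl(\rho\,(\dot\theta-\gamma'\dot s_i)^TH_j(\dot\theta-\gamma'\dot s_i)+2B_{i0j}\,\dot\omega_i^2\Bigr).
\]
This is positive semidefinite and vanishes on $\Gamma'$. By \eqref{exponent}, its sum over $e$ is at least
\[
E\tau^{-14c}\sum_i\bigl(|\dot\theta-\gamma'\dot s_i|^2+\dot\omega_i^2\bigr).
\]
The last sum is a quadratic form depending continuously on $t\geq0$. Its kernel is exactly $\R\Gamma'(t)$, because $\gamma'\neq0$. It is therefore uniformly positive on the normal spaces.
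\end{proof}

\begin{lemma}\label{loss}
For $\xi$ in the tube,
\[
L=n+\sum_eA_eG_e(\xi)+\sum_\alpha|f_p(x_\alpha)|^2,
\]
where $G_e-V_e-W_e$ and its gradient are $O(E\tau)$.
\end{lemma}

\begin{proof}
On the input $x_\alpha$ the first layer outputs $X_\alpha+\phi_\alpha$, where $\phi_\alpha=(\phi_{\alpha i}(s_i+\omega_ix_\alpha))_i$. By Lemma \ref{cauchy}, the later hidden layers evaluate $\sigma$ only where it equals $\chi$. Expanding the squares and using $\sum_{I_o}r_\alpha=0$ gives the formula for $L$, with
\[
G_{(o,j)}=\sum_{\alpha\in I_o}r_\alpha\Phi_j(X_\alpha+\phi_\alpha;\theta).
\]
We make three approximations. Each error bound holds for the error and for its gradient in $\xi$, by Taylor's formula with integral remainder, Lemma \ref{cauchy} and \eqref{phi}.
\begin{enumerate}
\item Replace $\Phi_j(X_\alpha+\phi_\alpha)$ by $\Phi_j(X_\alpha)+\sum_i\phi_{\alpha i}\,\partial_i\Phi_j(X_\alpha)$. The error is $O(\rho\tau^{44c-2})$.
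\item Replace $\Phi_j$ and $\partial_i\Phi_j$ by their Taylor polynomials of degree $D$ at $X=0$. The error is $O(\rho\tau^{D-3})$.
\item Replace $\phi_{\alpha i}(s_i+\omega_ix_\alpha)$ by its Taylor polynomial of degree two at $s_i$. Since $\omega_i^2\leq\tau^{20c}$, the error is $O(\rho\tau^{42c-3})$.
\end{enumerate}
All three errors are $O(E\tau)$. By \eqref{stencil}, the Taylor polynomial of $\Phi_j$ contributes nothing. What remains is
\[
\sum_i\sum_{q\leq2}\sum_{|\kappa|\leq D}\frac{\omega_i^q}{q!}B_{i\kappa j}(\theta)\sum_{\alpha\in I_o}r_\alpha\,\phi_{\alpha i}^{(q)}(s_i)\,x_\alpha^qX_\alpha^\kappa.
\]
By \eqref{stencil} again, the innermost sum is $\psi_{oi\kappa}(s_i)$ if $q=0$, is $\psi''(s_i)$ if $(q,\kappa)=(2,0)$, and is zero otherwise. The total is exactly $V_e+W_e$.
\end{proof}

\subsection{Convergence to the core}

Our last choice is a large integer $g_0$. No implied constant depends on $g_0$, on the step size, or on the trajectory. Let $\mathcal T\subset\R^d$ be the open set
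\[
0<t<3t_{g_0},\qquad|\zeta|<\tau^{10c},\qquad|b_\ell|<\tau^{41c},\qquad t^{1/2}<A_e<1\ \text{ for all }e.
\]
Let $\mathcal U$ be the nonempty open subset on which $t_{g_0}<t<2t_{g_0}$ and all $A_e>1/2$.

We denote time by $T$, and from now on a dot is a time derivative. We regard gradient descent as a piecewise linear curve that takes time $\eta$ for each step. Statements about its derivatives apply to both one-sided derivatives.

\begin{lemma}\label{motion}
Consider a trajectory starting in $\mathcal U$. Up to and including its first exit time from $\mathcal T$,
\begin{align}
\dot A_e&=-E\,(P_e+O(\tau)),\label{Adot}\\
\Lambda\,\dot t&=-\sum_eA_e\,(EP_e)'+O(E\tau),\qquad\text{where }\Lambda\asymp1.\label{tdot}
\end{align}
The trajectory cannot exit through $t=0$, $A_e=1$, $|\zeta|=\tau^{10c}$ or $|b_\ell|=\tau^{41c}$.
\end{lemma}

\begin{proof}
In $\mathcal T$ we have $f_p(x_\alpha)=b_\ell+O(\rho)=O(\tau^{41c})$. The gradient of $\sum_\alpha|f_p(x_\alpha)|^2$ in $(A,\xi)$ is therefore $O(\rho\tau^{41c-4})=O(E\tau)$. Put $U=\sum_eA_e(V_e+W_e)$. By Lemma \ref{loss}, gradient flow satisfies
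\begin{equation}\label{approx}
(\dot A,\dot\xi)=-\nabla U+O(E\tau).
\end{equation}
One step of gradient descent moves $(A,\xi)$ by $O(E\tau^{-17c})=O(\rho)$. During the step, $\nabla U$ changes by $O(\rho E\tau^{-17c})=O(E\tau)$, and $E$ and $\tau$ change by factors $1+o(1)$. So \eqref{approx} holds for gradient descent as well.

Expanding about $\Gamma(t)$ with Lemma \ref{valley}, and using $|\zeta|\leq\tau^{10c}$, we find
\[
V_e+W_e=EP_e+O(E\tau^{3c}),\qquad\Gamma'\cdot\nabla(V_e+W_e)=(EP_e)'+O(E\tau^{3c}).
\]
The first identity gives \eqref{Adot}. Differentiating $\zeta\cdot\Gamma'(t)=0$ gives $\Lambda\dot t=\Gamma'\cdot\dot\xi$ with $\Lambda=|\Gamma'|^2-\zeta\cdot\Gamma''$, so the second gives \eqref{tdot}. Since $P_e\geq t^2$, each $A_e$ decreases. Also $\dot t=O(E\tau^{-2c})=O(t)$, so $t$ cannot reach $0$ in finite time.

At a point with $|\zeta|=\tau^{10c}$, Lemma \ref{valley} and $A_e\geq t^{1/2}$ give
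\[
\frac12\frac{d}{dT}|\zeta|^2=\zeta\cdot\dot\xi=-\sum_eA_e\nabla^2W_e(\Gamma(t))[\zeta,\zeta]+O(E\tau^{8c})\leq-E\tau^{7c}.
\]
The time derivative of $\tau^{20c}$ is only $O(E\tau^{18c-1})$. Hence $|\zeta|^2-\tau^{20c}$ has negative derivative at such a point, which rules out a first exit there.

Finally, $\nabla_{b_\ell}L=2nb_\ell+O(\rho)$, and the time derivative of $\tau^{41c}$ is $O(\rho)$. Since $\rho=o(\tau^{41c})$, gradient flow cannot reach $|b_\ell|=\tau^{41c}$. For gradient descent, evaluate $\tau$ and $\rho$ at the start of a step. After a further time $0<\Delta\leq\eta\leq1/(2n)$,
\[
|b_\ell|\leq(1-2n\Delta)\tau^{41c}+O(\Delta\rho),
\]
while the bound on $|b_\ell|$ has become $\tau^{41c}+O(\Delta\rho)$. So the inequality remains strict.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider a trajectory starting in $\mathcal U$, and put $\Sigma=\sum_eA_e$. Call a time \emph{blocked} if $t$ lies in the interior of a gate $J_g$ and $A_{e(g)}>\Sigma/(4N)$. At any other time up to the first exit, \eqref{gate} and the bound $P_e'\geq2t$ off the gates give
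\[
\sum_eA_eP_e'\geq t\Sigma\geq t^{3/2}.
\]
Since $E'\geq0$ and $P_e=O(t)$, Lemma \ref{motion} shows that
\begin{equation}\label{free}
\dot t<0\quad\text{and}\quad|\dot A_e|\lesssim t^{-1/2}|\dot t|\qquad\text{at times that are not blocked.}
\end{equation}
In particular $t$ never crosses an endpoint of a gate in the upward direction, and so stays below $2t_{g_0}$.

\emph{The trajectory stays in $\mathcal T$.} It remains to exclude an exit through $A_e=t^{1/2}$. For $g\geq g_0$ let $T_g$ be the first time at which $t\leq2t_g$, so that $T_{g_0}=0$. We show inductively that the trajectory has not exited by time $T_g$, and that all $A_e\geq(8N)^{-g}$ at that time. This holds for $g=g_0$.

Let $T\in[T_g,T_{g+1}]$ be finite and no later than the first exit. Let $T'$ be the supremum of the blocked times in $[T_g,T]$, or $T_g$ if there are none. All these blocked times belong to the gate $J_g$. Because $t$ cannot return to $J_g$ from below, $t\in J_g$ throughout $[T_g,T']$. By \eqref{gate} and \eqref{Adot}, on this interval
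\[
|\dot A_e|\lesssim t_g|\dot A_{e(g)}|\qquad\text{for }e\neq e(g).
\]
The entry $A_{e(g)}$ decreases by at most $1$ in total, so each other entry loses $O(t_g)$. If $T'>T_g$, then $A_{e(g)}\geq\Sigma/(4N)$ at time $T'$. Since $N\geq2$, the sum $\Sigma$ includes one of the other entries. In either case all entries at time $T'$ are at least $(8N)^{-g}/(4N)-O(t_g)$.

On $(T',T]$ we integrate \eqref{free} and find that each entry loses $O(t_g^{1/2})$. As $t_g=2^{-2^g}$ and $g_0$ is large,
\[
\min_eA_e(T)\geq2(8N)^{-g-1}-O(t_g^{1/2})\geq(8N)^{-g-1}>(2t_g)^{1/2}\geq t^{1/2}.
\]
This excludes an exit and completes the induction.

\emph{The trajectory converges.} If some $T_g$ were infinite, then $t$ would stay above $2t_g$. By \eqref{Adot}, $\dot A_e$ would stay below a negative constant, contradicting $A_e>0$. So every $T_g$ is finite and $t\to0$. By the definition of $\mathcal T$, it follows that $\xi\to0$ and $b_\ell\to0$.

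Each $A_e$ decreases to a limit $A_e^\infty\geq0$. Let $\Sigma^\infty$ be the sum of these limits. For $g>g_0$, consider the first time at which $t=w_*t_g$. The left derivative of $t$ is then nonpositive, and $E'=0$. So \eqref{gate} and \eqref{tdot} give
\[
2t\,(\Sigma-2NA_{e(g)})\geq-O(\tau).
\]
Letting $g\to\infty$ with $e(g)=e$, we obtain $\Sigma^\infty\geq2NA_e^\infty$ for every $e$. Summing over $e$ gives $N\Sigma^\infty\geq2N\Sigma^\infty$. Hence $A\to0$, and the trajectory converges to the point $p^*$ given by $\xi=0$, $A=0$, $b_\ell=0$.

\emph{The limit is a saddle.} At $p^*$ the matrix $A$ and the outputs of the last hidden layer vanish, and $b_\ell$ is the mean label. So $p^*$ is critical, with $L(p^*)=n$. Now take $\xi=\Gamma(t)$, $b_\ell=0$, and all $A_e$ equal to $t$ or all equal to $-t$. Lemma \ref{loss} gives
\[
L-n=\pm\,tE\Bigl(\sum_eP_e+O(\tau)\Bigr)+O(\rho^2).
\]
For small $t$ this has the chosen sign, and these points tend to $p^*$.
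\end{proof}

\section{Very wide regime}\label{verywide}

We now turn to isolated critical points. Here no special activation is needed.

\begin{theorem}\label{wide}
\leavevmode
\begin{enumerate}
\item Suppose every hidden layer has width greater than $nb$, and that $\ell\geq3$ or $b\neq a+1$. Then for every smooth activation and every data set, $L$ has no isolated critical point.
\item Suppose $\ell=2$, $b=a+1$, $n\geq a+3$ and $\sigma=\tanh$. There is a nonempty open set of data sets for which $L$ has a nondegenerate, and hence isolated, saddle at every width.
\end{enumerate}
\end{theorem}

When $\ell=2$, write $\tilde x=(x,1)$ and $f_p(x)=b_2+\sum_jA_j\sigma(q_j\cdot\tilde x)$, with $A_j\in\R^b$ and $q_j\in\R^{a+1}$. Given the residuals $R_\alpha=f_p(x_\alpha)-y_\alpha$ at $p$, define
\[
G\colon\R^{a+1}\to\R^b,\qquad G(q)=\sum_\alpha R_\alpha\sigma(q\cdot\tilde x_\alpha).
\]
Then $p$ is critical exactly when
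\begin{equation}\label{critical}
\sum_\alpha R_\alpha=0,\qquad G(q_j)=0,\qquad DG(q_j)^TA_j=0\qquad\text{for all }j.
\end{equation}

\begin{proof}[Proof of Theorem \ref{wide}(1)]
Let $p$ be critical, and suppose first that $\ell\geq3$. Let $\delta_\alpha\in\R^{m_2}$ be the gradient of $L$ with respect to $z_2(x_\alpha)$. Since the widths exceed $n$, there are a vector $u\neq0$ orthogonal to all $\delta_\alpha$ and a vector $v\neq0$ orthogonal to all $h_1(x_\alpha)$. Adding a multiple of $uv^T$ to $M_2$ changes no preactivation on the data, and it does not change $M_2^T\delta_\alpha$. By the chain rule it does not change $\nabla L$. So $p$ lies on a line of critical points.

Now let $\ell=2$ and $b\neq a+1$. If some $DG(q_j)$ is surjective, then $A_j=0$ and $b<a+1$. Near $q_j$ the zero set of $G$ is then a manifold of positive dimension. Moving $q_j$ along it preserves the residuals and \eqref{critical}.

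Otherwise choose a nonzero $v_j\in\ker DG(q_j)^T$ for every $j$. The $nb$ linear equations
\[
\sum_j\lambda_jv_j\sigma(q_j\cdot\tilde x_\alpha)=0\qquad\text{for all }\alpha
\]
have a nonzero solution $\lambda$, since $m_1>nb$. Moving $(A_j)_j$ in the direction $(\lambda_jv_j)_j$ again preserves the residuals and \eqref{critical}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wide}(2)]
Let $x^1$ be the first coordinate of $x$, and choose $q^*$ with $q^*\cdot\tilde x=x^1$. Consider the $a+3$ functions given by $1$, $\tanh x^1$ and the entries of $\tanh'(x^1)\,\tilde x$. They are linearly independent: letting $x^1\to\pm\infty$ removes the first two from any relation, and the rest are clearly independent. Choose $n$ inputs on which they remain independent. We can then choose labels with mean $\bar y=0$ such that
\[
G(q)=\sum_\alpha(\bar y-y_\alpha)\tanh(q\cdot\tilde x_\alpha)
\]
satisfies $G(q^*)=0$ and $DG(q^*)=I$. By the implicit function theorem, for all nearby data the corresponding $G$ has a zero $q$ at which $J=DG(q)$ is invertible.

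At any width, put $q_j=q$ and $A_j=0$ for all $j$, and $b_2=\bar y$. This point satisfies \eqref{critical}. The quadratic term of $L$ in a displacement $(\dot A,\dot q,\dot b_2)$ is
\[
2\sum_j\dot A_j^TJ\dot q_j+\sum_\alpha\Bigl|\dot b_2+\tanh(q\cdot\tilde x_\alpha)\sum_j\dot A_j\Bigr|^2.
\]
Suppose a displacement is in the kernel of this form. Differentiating in $\dot q_j$ gives $\dot A_j=0$. Differentiating in $\dot b_2$ then gives $\dot b_2=0$, and differentiating in $\dot A_j$ gives $\dot q_j=0$. So the form is nondegenerate. For fixed $\dot A\neq0$ it is a nonconstant affine function of $\dot q$, so it takes both signs.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison of critical points}

The two saddles constructed here are at opposite extremes. At the attracting saddle of Theorem \ref{main}, the entire Taylor series of $L$ is $n+n|b_\ell|^2$, because $\sigma$ is flat at $0$. At the saddle of Theorem \ref{wide}(2), the Hessian has no kernel.

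The second saddle is consistent with the fact, proved in \cite{cooper}, that its level set contains an affine space of dimension $(m_{\ell-1}+1-n)b$. That space gives a zero diagonal block in the Hessian. Such a block forces zero eigenvalues when the Hessian is semidefinite, but it need not do so at a saddle, as the function $xy$ shows. This is the step at which the proof of \cite[Corollary 5.16]{cooper} fails. Theorem \ref{wide}(1) restores the conclusion that all critical points are degenerate, for widths above $nb$, in every case except $\ell=2$, $b=a+1$.

\subsection{Conclusion}

Smoothness, strict monotonicity and $\sigma(0)=0$ do not prevent gradient methods from converging to the core locus with positive probability, under any initialization with an everywhere positive density. Since $\epsilon$ is arbitrary in Theorem \ref{main}, the activations for which this happens are dense among admissible activations in the uniform norm, for one fixed data set.

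The example has limits. The activation is flat at the origin and is tuned to the architecture and the data. The open set $\mathcal U$ is very small, and $n$ is much larger than the hidden widths. Theorem \ref{main} therefore makes no claim about analytic activations, generic data, very wide networks, or networks with a single output weight. It does show that any theorem guaranteeing avoidance of the core must use a hypothesis beyond those under which the core was introduced.

\end{document}
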